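# Uniform boundary control of the wave equation with a spectral Galerkin method: geometric control suffices in a ball but not in a cube

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Dirichlet boundary control of the wave equation, discretized in space by the Galerkin method with polynomials of degree $N$, exact integration and $L^2$-projected boundary data. No filtering, viscosity or artificial control is added. In the unit ball of $\mathbb R^d$, $d\ge2$, we prove that the weighted observability inequality of the scheme holds uniformly in $N$ if and only if it holds for the wave equation, with the same boundary region and the same time. Under the geometric control condition alone, the discrete controls therefore stay bounded. We show that they converge for all data in $L^2\times H^{-1}$, with error $O(N^{-r})$ for data having $r$ more derivatives in the scale of the Dirichlet Laplacian. In the three-dimensional cube we construct a region that satisfies the geometric control condition and from which the Legendre–Galerkin scheme is not uniformly controllable in any time.

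## 1 Introduction

Let $\Omega\subset\mathbb R^d$ be a bounded domain, $\Gamma$ an open part of its boundary and $T>0$. We are concerned with the system

$$
\begin{cases}
u_{tt}-\Delta u=0&\text{in }(0,T)\times\Omega,\\
u=f\,\mathbf 1_\Gamma&\text{on }(0,T)\times\partial\Omega,\\
(u,u_t)(0)=(u^0,u^1)\in L^2(\Omega)\times H^{-1}(\Omega),
\end{cases}\tag{1}
$$

and with controls $f\in L^2$ such that $u(T)=u_t(T)=0$. In smooth domains, their existence is governed by the geometric control condition (GCC) of Bardos, Lebeau and Rauch [2]: every ray of geometric optics must meet $\Gamma$, at a nondiffractive point, during $(0,T)$. With a continuous weight on the control, the GCC is necessary and sufficient [8].

A basic question is whether a standard discretization of (1) can be controllable, uniformly in the discretization parameter, under this same condition. Truncation to exact eigenfunctions has this property trivially. Other schemes have spurious high frequencies, which usually destroy it. This happens for finite differences and finite elements [13, 21], and for discontinuous Galerkin methods of any fixed degree [16]. Uniformity has been recovered by filtering, by mixed elements in the interval and the square [9], and by graded meshes in one dimension [10]. One-dimensional schemes built from a repeated cell are classified in [1]. Under the GCC, convergent controls have been obtained with stabilized space-time finite elements [7].

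For polynomial spectral methods, Boulmezaoud and Urquiza [4] proved that the one-dimensional Legendre–Galerkin scheme is not uniformly observable through its pointwise boundary derivative. Gagnon and Urquiza [12] tested several remedies numerically. Our starting point is the work of Boumimez and Castro [5] (see also [6]). They obtained convergent controls for Legendre collocation in an interval and in a square, acting on whole sides. Their scheme needs an artificial control attached to each side, and their proof needs about two times the minimal time in the interval and four times in the square. They observed high accuracy numerically, and suggested that the approach should apply where the continuous model is known to be controllable.

Here we ask whether continuous controllability *by itself* implies uniform controllability of the Galerkin scheme, with no artificial control and no loss of time. The answer depends on the domain.

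- In a ball of any dimension $d\ge2$ it does (Theorem 1). The controls converge, with spectral accuracy for smooth compatible data (Theorem 2).
- In the cube $(-1,1)^3$ the GCC is not sufficient, however long the time (Theorem 3).

To our knowledge, Theorem 1 is the first result in dimension $d\ge2$ in which an unmodified scheme with spurious modes is uniformly boundary controllable under the GCC alone. It does not contradict [4], because the observation dual to the scheme is the variational flux and not the pointwise derivative. Time is kept continuous throughout, and we do not settle the case of the square.

The mechanism in the ball can be described informally as follows. Discrete waves of frequency $\mu<N$ follow the billiard flow. For $\mu>N$ they return to the boundary too early, and at each return they split between the true reflection point and its antipode. The GCC, applied to diameters, forces $\Gamma$ to contain one point of each antipodal pair. A wave that splits cannot then avoid $\Gamma$ at two consecutive reflections. The part that is seen has relative amplitude at least of order $N/\mu$, and the flux exceeds the energy norm by a factor at least of order $\mu/N$. In the cube, the splittings in two coordinate directions can cancel by interference.

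Section 2 states and proves the results for the ball. Section 3 treats the cube. The Appendix contains the spectral analysis used in both.

## 2 The wave equation in a ball

In this section $\Omega$ is the unit ball of $\mathbb R^d$, $d\ge2$, and $S=\partial\Omega$. We write $\|\cdot\|_O$ for the norm of $L^2(O)$. We fix a weight $\rho(t,x)=\eta(t)\chi(x)$, where $\eta\in C^\infty(\mathbb R)$ is positive on $(0,T)$ and zero elsewhere, and $\chi\in C(S)$ is positive on $\Gamma$ and zero elsewhere. We set
$$\langle g,g'\rangle_\rho=\int_0^T\!\!\int_S\rho\, g\,\overline{g'},\qquad \|g\|_\rho^2=\langle g,g\rangle_\rho .$$

Solutions $\phi$ of the wave equation with $\phi|_S=0$ conserve the energy $E(\phi)=\|\nabla\phi\|_\Omega^2+\|\phi_t\|_\Omega^2$. We identify them with their initial data in $\mathcal X=H^1_0\times L^2$, normed by $E^{1/2}$. The continuous observability inequality is

$$E(\phi)\le C\|\partial_\nu\phi\|_\rho^2\qquad\text{for all }\phi\in\mathcal X.\tag{2}$$

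By [2, 8], (2) holds if and only if the GCC does. In the ball this means that every billiard trajectory and every great circle, run at unit speed, meets $\Gamma$ at some time in $(0,T)$.

### 2.1 Approximation by the spectral Galerkin method

Let $\mathbb P_N$, $N\ge2$, be the space of polynomials of total degree at most $N$, and let $V_N=\mathbb P_N\cap H_0^1(\Omega)$. Define $A_N:V_N\to V_N$ by $(A_N\varphi,v)=(\nabla\varphi,\nabla v)$ for $v\in V_N$. The *flux* of $\varphi\in V_N$ is the element $B_N\varphi\in\mathbb P_N|_S$ given by Green's formula,

$$\int_S (B_N\varphi)\,v=\int_\Omega\nabla\varphi\cdot\nabla v-\int_\Omega (A_N\varphi)\,v\qquad\text{for all }v\in\mathbb P_N.\tag{3}$$

It is the Galerkin counterpart of the observation $\phi^N_x-\omega_N\phi^N_{xx}$ of [5].

As is usual for $L^2$ Dirichlet data [3], a control $f^N$ supported in $\overline\Gamma$ enters through its $L^2(S)$-projection onto $\mathbb P_N|_S$. Thus we seek $U(t)\in\mathbb P_N$ with this trace, such that $\frac{d^2}{dt^2}(U,v)+(\nabla U,\nabla v)=0$ for all $v\in V_N$. By (3), the $L^2$-projection $u^N$ of $U$ onto $V_N$ solves

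$$u^N_{tt}+A_Nu^N=-B_N^*f^N,\qquad (u^N(0),v)=(u^0,v),\quad (u^N_t(0),v)=\langle u^1,v\rangle\quad(v\in V_N).\tag{4}$$

The adjoint system is $\phi^N_{tt}+A_N\phi^N=0$. It conserves $E$, and we identify its solutions with their data in $\mathcal X_N=V_N\times V_N\subset\mathcal X$. In the notation $B_N\psi$ the data $\psi$ evolve by the scheme, and in $\partial_\nu\psi$ they evolve by the wave equation. The uniform observability inequality is

$$E(\phi^N)\le C\|B_N\phi^N\|_\rho^2\qquad\text{for all }N\ge2\text{ and }\phi^N\in\mathcal X_N.\tag{5}$$

For real data let $\mathcal L(\psi)=\langle u^1,\psi(0)\rangle-(u^0,\psi_t(0))$. Integration by parts shows that $f^N$ drives (4) to rest at time $T$ if and only if $\int_0^T\!\int_Sf^NB_N\psi=\mathcal L(\psi)$ for all $\psi\in\mathcal X_N$. The controls of (1) and (4) that minimize $\iint|f|^2/\rho$ are given by the Hilbert Uniqueness Method [17]. They are $f=\rho\,\partial_\nu\hat\phi$ and $f^N=\rho\,B_N\hat\phi^N$, where, for real $\psi$,

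$$\langle\partial_\nu\hat\phi,\partial_\nu\psi\rangle_\rho=\mathcal L(\psi)\quad(\psi\in\mathcal X),\qquad\langle B_N\hat\phi^N,B_N\psi\rangle_\rho=\mathcal L(\psi)\quad(\psi\in\mathcal X_N).\tag{6}$$

Our main results are the following.

**Theorem 1.** *In the unit ball of $\mathbb R^d$, $d\ge2$, and for any weight $\rho$ as above, (5) holds if and only if (2) holds. In that case (4) is null controllable in time $T$ for every $N\ge2$, and*
$$\|f^N\|_{(0,T)\times\Gamma}\le C\|(u^0,u^1)\|_{L^2\times H^{-1}}$$
*with $C$ independent of $N$.*

**Theorem 2.** *In the same setting, assume (2). For every $(u^0,u^1)\in L^2\times H^{-1}$ we have $f^N\to f$ in $L^2((0,T)\times\Gamma)$. Moreover, if $A$ denotes the positive Dirichlet Laplacian, then for every $r\ge0$*
$$\|f^N-f\|_{(0,T)\times\Gamma}\le C_rN^{-r}\|(u^0,u^1)\|_{D(A^{r/2})\times D(A^{(r-1)/2})}.$$

### 2.2 Uniformly bounded discrete controls: proof of Theorem 1

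Let $\mathcal H_\ell$ be the space of spherical harmonics of degree $\ell$. To $\ell$ we attach
$$\alpha=\ell+\tfrac d2-1,\qquad\sigma=(-1)^{N-\ell},\qquad M=M_0+\tfrac{1+\sigma}2,\quad\text{where }M_0=N+\tfrac d2 .$$
The operators
$$L=\big(-\Delta_S+(\tfrac d2-1)^2\big)^{1/2},\qquad Pg(x)=(-1)^Ng(-x)$$
act on $\mathcal H_\ell$ as multiplication by $\alpha$ and by $\sigma$. The *sector* of $Y\in\mathcal H_\ell$ consists of the products of $Y(x/|x|)$ with radial functions. A *frequency* is the square root of an eigenvalue.

For $a\ge0$ and $x>0$, write the Hankel function as $H^{(1)}_a(x)=m_a(x)e^{i\theta_a(x)}$, with $m_a>0$, $\theta_a$ continuous and $\theta_a(0^+)=-\pi/2$. Put
$$q_a=\theta_a',\qquad\beta_a=\theta_a-\theta_{a+1}.$$
The exact frequencies of a sector are the zeros of $J_\alpha$, that is, the solutions of $\theta_\alpha(\mu)\in\frac\pi2+\pi\mathbb Z$. They exceed $\max(\alpha,2)$, and by the min-max principle so do the discrete ones. Exact eigenfunctions satisfy Rellich's identity $2\mu^2\|\varphi\|_\Omega^2=\|\partial_\nu\varphi\|_S^2$.

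The next three lemmas are proved in the Appendix.

**Lemma 1.** *Let $Y\in\mathcal H_\ell$, $\ell\le N-2$. The frequencies of $A_N$ in the sector of $Y$ are simple, are at most $CN^2$, and are the positive solutions of*
$$\theta_\alpha(\mu)-\theta_M(\mu)\in\pi\mathbb Z.\tag{7}$$
*For a corresponding eigenfunction, $B_N\varphi$ is a multiple of $Y$, $\|B_N\varphi\|_S\le\mu^2\|\varphi\|_\Omega$, and*
$$2\mu^2\|\varphi\|_\Omega^2=\Big(1-\frac{q_M(\mu)}{q_\alpha(\mu)}\Big)\|B_N\varphi\|_S^2.\tag{8}$$

**Lemma 2.** *The function $q_a(x)$ is positive and strictly decreasing in $a\ge0$. Property (a) below holds for $x\ge2$, and (b)–(d) hold as $x\to\infty$. All constants are independent of $a$.*

*(a) $(1-a^2/x^2)_+^{1/2}\le q_a(x)\le1+Cx^{-2}$. If $a\le x$, then $q_a(x)\ge cx^{-1/3}$.*

*(b) With $\kappa=\min(a/x,1)$, we have $q_a(x)=\sqrt{1-\kappa^2}+O(x^{-1/6})$ and $\beta_a(x)=\arccos\kappa+O(x^{-1/6})$. Both errors are $O(1/x)$ if $a\le x/4$.*

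*(c) If $1\le K\le x^{1/6}$, $a'\ge0$, $a'-a\in\mathbb Z$ and $|a'-a|,|x'-x|\le K$, then*
$$|q_{a'}(x')-q_a(x)|+|\beta_{a'}(x')-\beta_a(x)|\le CKx^{-1/6}\big(q_a(x)+x^{-1/3}\big).$$

*(d) If $\liminf a/x\ge1$, then $\beta_a(x)=q_a(x)+o\big(q_a(x)+x^{-1/3}\big)$.*

**Lemma 3.** *Let $(\mu_j,\varphi_j)$ and $(\mu_j^N,\varphi_j^N)$ be the $j$-th exact and discrete frequencies and real $L^2$-normalized eigenfunctions of a sector. If $N$ is large and $\mu_j\le N/3$, then the discrete pair exists and, for a suitable choice of sign,*
$$|\mu_j^N-\mu_j|+\|\varphi_j^N-\varphi_j\|_{H^1}+\|B_N\varphi_j^N-\partial_\nu\varphi_j\|_S\le Ce^{-cN},$$
*uniformly over the sectors.*

We now allow complex solutions. The flux of a discrete solution has the form

$$\lambda(t)=B_N\phi^N(t)=\sum_{\alpha,\mu}e^{i\mu t}c_{\alpha,\mu},\qquad c_{\alpha,\mu}\in\mathcal H_\ell,\tag{9}$$

where $|\mu|$ runs over the solutions of (7). Conversely, every such sum is a flux. Put $[\lambda]^2=\sum\|c_{\alpha,\mu}\|_S^2$. By (8) and Lemma 2(a),

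$$E(\phi^N)\le C\sum_{\alpha,\mu}w(\mu)^2\|c_{\alpha,\mu}\|_S^2,\qquad w(\mu)=\min(1,N/|\mu|).\tag{10}$$

For an exact solution, $\partial_\nu\phi$ has a similar expansion over the exact frequencies, and $E(\phi)=[\partial_\nu\phi]^2$.

Since $0<(\theta_\alpha-\theta_M)'<q_\alpha$, two discrete frequencies $\mu<\mu'$ of one sector satisfy

$$\int_\mu^{\mu'}q_\alpha(x)\,dx\ge\pi.\tag{11}$$

The same holds for exact frequencies. In particular both families are uniformly separated. Ingham's inequalities [14], applied in each sector, give

$$\|\lambda\|_{J\times S}\le C_{|J|}[\lambda]\tag{12}$$

for every bounded interval $J$, in the discrete and in the exact case. They also give the reverse inequality when the frequencies present for each $\alpha$ are $\delta$-separated and $|J|>2\pi/\delta$, with a constant depending only on $\delta$ and $|J|$.

If (5) holds, Lemma 3 gives (2) for finite sums of modes, and (12) extends it to $\mathcal X$. The bound on $f^N$ follows from (5) and (6). It remains to prove that (2) implies (5), which we do in five steps.

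**Step 1: Consequences of the continuous inequality.** For $k=0,1,2$ let
$$I_k=(2^{-k}\epsilon,\,T-2^{-k}\epsilon),\qquad\Gamma_k=\{\chi>2^{-k}\epsilon\}.$$
The supremum of $\rho$ outside $I_0\times\Gamma_0$ tends to zero with $\epsilon$. By (2) and (12) we can fix $\epsilon$ so that

$$E(\phi)\le C\|\partial_\nu\phi\|^2_{I_0\times\Gamma_0}.\tag{13}$$

We claim that

$$\Gamma_1=S\ \text{ and }\ |I_1|>2,\qquad\text{or}\qquad\Gamma_1\cup(-\Gamma_1)=S\ \text{ and }\ |I_1|>4.\tag{14}$$

To see this, translate $I_0$ to $(0,T_0)$. For fixed $\ell$ and $j\in\mathbb Z$, the $(k+j)$-th zero of $J_\alpha$ is
$$\pi\big(k+\tfrac{d-3}4\big)+\pi\big(j+\tfrac\ell2\big)+o(1)\qquad(k\to\infty).$$
Letting $k\to\infty$ in (13) gives $\|F\|_{(-2,0)\times S}\le C\|F\|_{(0,T_0)\times\Gamma_0}$ for all finite sums $F=\sum e^{i\pi(j+\ell/2)t}Y_{\ell,j}$ with $Y_{\ell,j}\in\mathcal H_\ell$. By density, this holds for every locally square integrable $F$ with $F(t+2,x)=F(t,-x)$.

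On $(-2,0)\times S$, take for $F$ the indicator of $(-\delta,0)\times O$, with $O$ open and $\delta$ arbitrarily small.

- The choice $O=S$ gives $T_0\ge2$.
- The choice $-O=S\setminus\overline{\Gamma_0}$ gives $T_0\ge4$, unless $\overline{\Gamma_0}=S$.
- The choice $O=S\setminus(\overline{\Gamma_0}\cup-\overline{\Gamma_0})$ shows that this set is empty.

As $\overline{\Gamma_0}\subset\Gamma_1$ and $|I_1|>T_0$, (14) follows.

**Step 2: A commutator estimate.** The next lemma expresses that a wave which splits between antipodal points cannot avoid $\Gamma_1$ twice.

**Lemma 4.** *Assume $\Gamma_1\cup(-\Gamma_1)=S$. For $|s|\le\pi$, $\beta\in\mathbb R$, $g\in L^2(S)$ and $g'=e^{isL}e^{-i\beta P}g$,*
$$|\sin2\beta|\,\|g\|_S\le C\big(\|g\|_{\Gamma_1}+\|g'\|_{\Gamma_1}+|s|\,\|g\|_{H^{-1}(S)}\big),\tag{15}$$
$$|\sin\beta|\,\|g\|_S\le C\big(\|g\|_{\Gamma_1}+\|g'\|_{\Gamma_1}+|s|\,\|g\|_S\big).\tag{16}$$

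*Proof.* The compact set $S\setminus\Gamma_1$ is disjoint from its antipodal image. Hence there is a smooth odd function $\zeta:S\to[-1,1]$ equal to $1$ on $S\setminus\Gamma_1$. Put $R=e^{-i\beta P}$ and $\zeta_s=e^{-isL}\zeta e^{isL}$. Since $\zeta$ anticommutes with $P$ and $L$ commutes with $P$, we have $\zeta_sR=R^{-1}\zeta_s$. Therefore $\zeta g'-g'=e^{isL}R^{-1}(\zeta_sg-R^2g)$, and
$$\|\zeta g-g\|_S\le2\|g\|_{\Gamma_1},\qquad\|\zeta_sg-R^2g\|_S\le2\|g'\|_{\Gamma_1}.$$
Up to errors bounded by $C(\|g\|_{\Gamma_1}+\|g'\|_{\Gamma_1})$, we thus have $\zeta\zeta_sg\approx R^{-2}g$ and $\zeta_s\zeta g\approx R^2g$. Hence
$$[\zeta,\zeta_s]g\approx 2i\sin(2\beta)\,Pg,\qquad(\zeta_s-\zeta)g\approx(R^2-1)g=-2i\sin\beta\;RPg.$$

The operator $L$ is a self-adjoint elliptic pseudodifferential operator of order one. By Egorov's theorem [19], $\partial_s\zeta_s=-ie^{-isL}[L,\zeta]e^{isL}$ is a bounded family of pseudodifferential operators of order zero for $|s|\le\pi$. Its commutators with $\zeta$ form a bounded family of order $-1$. Integrating from $s=0$, we get
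$$\|[\zeta,\zeta_s]\|_{H^{-1}\to L^2}+\|\zeta_s-\zeta\|_{L^2\to L^2}\le C|s|,$$
and both estimates follow. ∎

Both $e^{i\pi L}$ and $e^{-i\pi P/2}$ are unimodular multiples of $P$. So replacing $(s,\beta)$ by $(s-\pi,\beta-\pi/2)$ changes $g'$ only by a unimodular factor.

**Step 3: Observability of wave packets.** We call a flux (9) a *packet centred at* $(\alpha_0,\mu_0)$ if $\mu_0>0$, $c_{\alpha_0,\mu_0}\ne0$, and all its nonzero terms satisfy
$$|\alpha-\alpha_0|\le K,\qquad|\mu-\mu_0|\le K,\qquad K=\mu_0^{1/15}.$$
Reducing observability to packets is a known idea [18]. We carry out the reduction directly in Step 4, because we have no uniform bound of the flux by the energy.

**Proposition 1.** *There are $c,\mu_*>0$, independent of $N$, such that every packet with $\mu_0\ge\mu_*$ satisfies $\|\lambda\|_{I_1\times\Gamma_1}\ge c\,w(\mu_0)[\lambda]$.*

*Proof.* Otherwise there is a sequence of packets, whose index we omit, such that
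$$\mu_0\to\infty,\qquad[\lambda]=1,\qquad\|\lambda\|_{I_1\times\Gamma_1}=o(w),\quad w=w(\mu_0).$$
As $\mu_0\le CN^2$, we have $N\to\infty$ and $K^2=o(N)$. By (11) and Lemma 2(a), the frequency gaps are at least $\pi-o(1)$. Hence

$$\liminf\|\lambda\|_{J\times S}>0\qquad\text{for every fixed interval with }|J|>2.\tag{17}$$

This excludes the first alternative in (14), so we assume the second.

Along a subsequence, $\alpha_0/\mu_0\to\kappa_1\in[0,1]$ and $N/\mu_0\to\kappa_2\in[\kappa_1,\infty]$. Put
$$q=q_{\alpha_0}(\mu_0),\qquad \bar q=q_{M_0}(\mu_0),\qquad\tau=2(q-\bar q),\qquad s=2\beta_{\alpha_0}(\mu_0),\qquad\beta=\beta_{M_0}(\mu_0).$$
Then $0<\bar q<q$ and $q\ge c\mu_0^{-1/3}$. Integrating $q_a$ in $x$ and summing $\beta_a$ in $a$, we obtain, for $|\alpha-\alpha_0|\le K$ and $|\mu-\mu_0|\le2K$,

$$
\begin{aligned}
\theta_\alpha(\mu)&=\theta_{\alpha_0}(\mu_0)+q(\mu-\mu_0)-\tfrac s2(\alpha-\alpha_0)+O(\varepsilon),\\
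\theta_M(\mu)&=\theta_{M_0}(\mu_0)+\bar q(\mu-\mu_0)-\tfrac{1+\sigma}2\beta+O(\varepsilon).
\end{aligned}\tag{18}
$$

If $\kappa_2>0$ we take $\varepsilon=K^2\mu_0^{-1/6}q$, by Lemma 2(c). If $\kappa_2=0$ we take $\varepsilon=K^2/\mu_0$, by the last part of Lemma 2(b). In both cases $\varepsilon=o(q)$ and $\varepsilon=o(w)$.

By (7) and (18), there is a real number $c_0$ such that all terms of the packet satisfy $\tau\mu-s\alpha+\sigma\beta=c_0+O(\varepsilon)$ modulo $2\pi$. With (12), this gives the reflection law

$$\big\|\lambda(\cdot+k\tau)-e^{ikc_0}e^{iksL}e^{-ik\beta P}\lambda\big\|_{I_1\times S}\le Ck\varepsilon,\qquad k=1,2,\dots\tag{19}$$

We distinguish three cases.

*Case 1: $\kappa_2<1$ (spurious waves).* Lemma 2(b) gives $|\sin2\beta|\ge cw$. Indeed, $\beta\to\arccos\kappa_2$, and $\cos\beta\sim N/\mu_0$ when $\kappa_2=0$. It also gives $|\pi-s|\le C\alpha_0/\mu_0+o(w)$. Since $\alpha_0\le K(1+(\alpha_0-K)_+)$,
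$$|\pi-s|\,\|\lambda(t)\|_{H^{-1}(S)}\le\frac{C|\pi-s|}{1+(\alpha_0-K)_+}\|\lambda(t)\|_S\le\Big(\frac{CK}{\mu_0}+o(w)\Big)\|\lambda(t)\|_S=o(w)\|\lambda(t)\|_S.$$
As $\limsup\tau\le2$ and $|I_1|>4$, there is a fixed interval $J$ with $|J|>2$ such that $J$ and $J+\tau$ eventually lie in $I_1$. Apply (15) to $g=\lambda(t)$ with the parameters $(s-\pi,\beta-\pi/2)$, take the $L^2(J)$ norm, and use (19) with $k=1$. We get $w\|\lambda\|_{J\times S}=o(w)$, which contradicts (17).

*Case 2: $\kappa_1=1$ (gliding waves).* Here $w\to1$ and $q\to0$. We may assume $\bar q/q\to v\in[0,1]$. By Lemma 2(d), $s/q\to2$ and $\beta/q\to v$. Given $s_*\in(0,\pi]$, the choice $k=\lfloor s_*/s\rfloor$ yields
$$ks\to s_*,\qquad k\beta\to vs_*/2,\qquad k\tau\to(1-v)s_*,\qquad k\varepsilon\to0.$$
If $v>0$, take $s_*=1$ and use (15) with the parameters $(ks,k\beta)$. Its last term is negligible because $\alpha_0-K\to\infty$. If $v=0$, take $s_*=\pi$ and use (16) with the parameters $(ks-\pi,k\beta-\pi/2)\to(0,-\pi/2)$.

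In either case (19) gives $\|\lambda\|_{J\times S}\to0$ on the initial subinterval $J$ of $I_1$ of length $4-\pi$. But by (11) and Lemma 2(c), the gaps in the packet are at least $\pi/(2q)\to\infty$. This contradicts Ingham's inequality on $J$.

*Case 3: $\kappa_1<1\le\kappa_2$ (physical waves).* Now $q$ has a positive limit, and $\bar q,\beta\to0$. Choose $\theta_*\in\frac\pi2+\pi\mathbb Z$ within $\pi$ of $\theta_{M_0}(\mu_0)$. For each term of the packet define $\tilde\mu$ by
$$\theta_\alpha(\tilde\mu)=\theta_\alpha(\mu)-\theta_M(\mu)+\theta_* .$$
By (18), $\theta_*-\theta_M(\mu)=o(K)$. Hence $\tilde\mu$ exists, $|\tilde\mu-\mu|\le K$, and
$$\tilde\mu=c_1+(1-\bar q/q)\mu+\delta_{\alpha,\mu},\qquad\max|\delta_{\alpha,\mu}|\to0,$$
where $c_1$ is the same for all terms.

By (7), $\tilde\mu$ is an exact frequency of the sector, and $\mu\mapsto\tilde\mu$ is injective for each $\alpha$. So $\tilde\lambda=\sum e^{i\tilde\mu t}c_{\alpha,\mu}$ is the normal derivative of an exact solution of energy one. Expanding $e^{i\delta_{\alpha,\mu}t}$ in a power series and applying (12) to each power, we obtain
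$$\big\|\tilde\lambda(t)-e^{ic_1t}\lambda\big((1-\bar q/q)t\big)\big\|_{I_0\times S}\to0.$$
Eventually $(1-\bar q/q)I_0\subset I_1$. Hence $\|\tilde\lambda\|_{I_0\times\Gamma_0}\to0$, which contradicts (13). ∎

**Step 4: Summation of the packets.** Let $\lambda$ be any flux, and let $\Lambda=\sum(i\mu)^{-1}e^{i\mu t}c_{\alpha,\mu}$ be its primitive. We prove that

$$\sum_{\alpha,\mu}w(\mu)^2\|c_{\alpha,\mu}\|_S^2\le C\|\lambda\|^2_{I_2\times\Gamma_2}+C[\Lambda]^2.\tag{20}$$

Fix a real even $\psi\in C_c^\infty(-1,1)$ with $\sum_{j\in\mathbb Z}\psi(\cdot-j)^2=1$. For integers $|j|\ge j_0$ and $k\ge0$, set
$$K_j=|j|^{1/19},\qquad\psi_j(\mu)=\psi\big(\operatorname{sgn}(\mu)|\mu|^{19/20}-j\big),$$
$$\lambda_j=\psi_j(-i\partial_t)\lambda,\qquad\lambda_{jk}=\psi(L/K_j-k)\lambda_j.$$
The function $\psi_j$ is supported in an interval of length $O(K_j)$ on which $|\mu|\asymp K_j^{20}$, and $|\psi_j^{(m)}|\le C_mK_j^{-m}$. If $j_0$ is large, Proposition 1 applies to each nonzero $\lambda_{jk}$ or to its conjugate. The remaining frequencies are bounded. Hence the left side of (20) is at most
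$$C\sum_{j,k}\|\lambda_{jk}\|^2_{I_1\times\Gamma_1}+C[\Lambda]^2.$$

We first sum in $k$. The function $F(y)=\psi(|y|/K_j-k)$ is smooth and even, so
$$F(L)=\frac1{2\pi}\int\hat F(s)\cos(sL)\,ds,\qquad|\hat F(s)|\le C_mK_j^{1-m}|s|^{-m}.$$
The operator $\cos(sL)$ propagates supports at unit speed, and $\Gamma_1$ is at positive distance from $S\setminus\Gamma_2$. Thus $\|\mathbf 1_{\Gamma_1}F(L)\mathbf 1_{S\setminus\Gamma_2}\|\le C_mK_j^{-m}$ for every $m$. Only $O(K_j^{19})$ values of $k$ occur, since $\alpha<|\mu|$. Splitting $\lambda_j$ into its parts on $\Gamma_2$ and on $S\setminus\Gamma_2$, we get
$$\sum_k\|\lambda_{jk}\|^2_{I_1\times\Gamma_1}\le2\|\lambda_j\|^2_{I_1\times\Gamma_2}+CK_j^{-40}[\lambda_j]^2.$$
The last terms add up to at most $C[\Lambda]^2$.

To sum in $j$, take $\vartheta\in C_c^\infty(I_2;[0,1])$ equal to $1$ near $\overline{I_1}$. Plancherel's theorem gives
$$\sum_j\|\psi_j(-i\partial_t)(\vartheta\lambda)\|^2_{\mathbb R\times\Gamma_2}\le\|\lambda\|^2_{I_2\times\Gamma_2}.$$
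The convolution kernel of $\psi_j(-i\partial_t)$ and its derivative are bounded by $C_mK_j^{21-m}|t|^{-m}$. We write $\lambda=\Lambda_t$, integrate by parts, and apply (12) to $\Lambda$ on unit intervals. This gives
$$\|\psi_j(-i\partial_t)((1-\vartheta)\lambda)\|_{I_1\times S}\le C|j|^{-1}[\Lambda].$$
The right side is square summable in $j$, and (20) follows.

**Step 5: Removal of the lower order term.** We use the compactness-uniqueness argument of [2]. If (20) failed without its last term, there would be a sequence of fluxes with
$$\sum w(\mu)^2\|c_{\alpha,\mu}\|_S^2=1,\qquad\|\lambda\|_{I_2\times\Gamma_2}\to0.$$
If $N$ is constant along a subsequence, we obtain a nonzero flux that vanishes on $I_2\times\Gamma_2$. This is impossible, since a flux is analytic on the connected manifold $\mathbb R\times S$.

So $N\to\infty$. Label the coefficients by $\ell$, the rank of the frequency and its sign, and extract a subsequence along which each coefficient converges. By Lemma 3 and Fatou's lemma, the limits are the coefficients of $\partial_\nu\phi$ for an exact solution with $E(\phi)\le1$.

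Since $|\mu|\le CN^2$, we have $w(\mu)^2\ge c/|\mu|$. The terms with $|\mu|>R$ therefore contribute at most $C/R$ to $[\Lambda]^2$. It follows that the coefficients of $\Lambda$ converge in $\ell^2$. By (12), $\Lambda$ converges in $L^2(I_2\times S)$ to a primitive of $\partial_\nu\phi$. Thus $\partial_\nu\phi=0$ on $I_2\times\Gamma_2$, and $\phi=0$ by (13). But then $[\Lambda]\to0$, which contradicts (20).

The last term in (20) can therefore be dropped. As $\rho$ is bounded below on $I_2\times\Gamma_2$, (10) now gives (5). This proves Theorem 1. ∎

### 2.3 Convergence of the discrete controls: proof of Theorem 2

Here $\|\cdot\|$ denotes the norm of $\mathcal X$, and all solutions are real. By Theorem 1 we may assume that $N$ is large.

**Step 1: Regularity of the continuous minimizer.** We recall an argument in the spirit of [11]. We have $\mathcal L(\psi)=(\xi,\psi)_{\mathcal X}$ with $\xi=(A^{-1}u^1,-u^0)$. Hence $\hat\phi=G^{-1}\xi$, where $(G\phi,\psi)_{\mathcal X}=\langle\partial_\nu\phi,\partial_\nu\psi\rangle_\rho$.

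Let $\mathcal U(h)$ be the wave group. The operator $\mathcal U(-h)G\,\mathcal U(h)$ is obtained from $G$ by translating $\eta$. It is therefore a $C^\infty$ function of $h$ in operator norm, and so is its inverse $\mathcal U(-h)G^{-1}\mathcal U(h)$. Consequently $G^{-1}$ is bounded on $\mathcal X^r=D(A^{(r+1)/2})\times D(A^{r/2})$ for integer $r\ge0$, and by interpolation for all $r\ge0$.

Let $\Pi$ be the projection onto the exact modes of frequency at most $N/4$, and put
$$\delta_N=\|(1-\Pi)\hat\phi\|+\|(1-\Pi)\xi\|+N^{-r-1}\|\xi\|.$$
Then $\delta_N\to0$ for all data, and $\delta_N\le C_rN^{-r}\|\xi\|_{\mathcal X^r}$. It suffices to prove that $\|f^N-f\|_{(0,T)\times\Gamma}\le C\delta_N$.

**Step 2: A discrete comparison solution.** For data $\psi$ made of exact modes of frequency at most $N/3$, define $\mathcal T\psi\in\mathcal X_N$ by replacing each $\varphi_j$ with $\varphi_j^N$. There are $O(N^d)$ such modes, so Lemma 3 gives

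$$\|\mathcal T\psi-\psi\|+\|B_N\mathcal T\psi-\partial_\nu\psi\|_\rho\le Ce^{-cN}\|\psi\|.\tag{21}$$

Put $\tilde\phi=\mathcal T\Pi\hat\phi$ and $z=\hat\phi^N-\tilde\phi$. By (12) and (21), $\|B_N\tilde\phi-\partial_\nu\hat\phi\|_\rho\le C\delta_N$. By (6),

$$\|B_Nz\|_\rho^2=\mathcal L(z)-\langle B_N\tilde\phi,B_Nz\rangle_\rho.\tag{22}$$

**Step 3: Estimate of the error.** Write $z=\mathcal Tz_1+z_2$, where $z_2$ is made of the discrete modes outside the range of $\mathcal T$. This splitting is orthogonal in $\mathcal X$, so $\|z_1\|+\|z_2\|\le C\|z\|$. By the min-max principle, the frequencies of $z_2$ exceed $N/3$.

For the first part, (6), (12) and (21) give
$$\mathcal L(\mathcal Tz_1)=\langle\partial_\nu\hat\phi,\partial_\nu z_1\rangle_\rho+O(\delta_N\|z\|)=\langle B_N\tilde\phi,B_N\mathcal Tz_1\rangle_\rho+O(\delta_N\|z\|).$$
For the second part, orthogonality gives
$$\mathcal L(z_2)=(\xi-\mathcal T\Pi\xi,z_2)_{\mathcal X}=O(\delta_N\|z\|).$$

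Finally, $\langle B_N\tilde\phi,B_Nz_2\rangle_\rho$ is a sum of $O(N^{2d})$ terms. By Lemma 1, each is bounded by $CN^4\|\xi\|\|z\|\,|\hat\eta(y)|$ for some $|y|\ge N/13$. As $\hat\eta$ decreases rapidly, this sum is also $O(\delta_N\|z\|)$.

So (22) and (5) yield $\|B_Nz\|_\rho^2\le C\delta_N\|z\|\le C\delta_N\|B_Nz\|_\rho$. Therefore $\|B_N\hat\phi^N-\partial_\nu\hat\phi\|_\rho\le C\delta_N$. Since $\rho$ is bounded, Theorem 2 follows. ∎

## 3 The wave equation in a cube

Now let $\Omega=(-1,1)^3$. We define $A_N$ and $B_N$ as in Section 2.1, using the polynomials of degree at most $N$ in each variable. The eigenfunctions are products $\varphi_1(x_1)\varphi_2(x_2)\varphi_3(x_3)$ of one-dimensional ones. On the face $x_1=\pm1$ their flux is $(B_N\varphi_1)(\pm1)\,\varphi_2\varphi_3$, and similarly on the other faces. Indeed, this function vanishes on the edges, is the trace of a polynomial of the space, and satisfies (3) for product test functions.

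**Theorem 3.** *There are an open set $\Gamma\subset\partial\Omega$, whose complement is a finite union of closed discs interior to the faces, and a time $T_0$, with the following properties. Every billiard trajectory of length $T_0$ is reflected at a point of $\Gamma$. Nevertheless, for every $T>0$,*
$$\inf_{\phi^N\neq0}\frac{\|B_N\phi^N\|^2_{(0,T)\times\Gamma}}{E(\phi^N)}\longrightarrow0\qquad\text{as }N\to\infty.$$

By duality, the cost of controlling (4) from $\Gamma$ is then unbounded in $N$, for every $T$.

*Proof.* Fix $0<b<h<1$ and $\gamma\in\mathbb R$ such that $1,b,b/h,\gamma$ are linearly independent over $\mathbb Q$. Put
$$\bar\mu=\frac N{\sqrt{1-(1-h)^2}},\qquad\bar\omega=\frac{2\bar\mu}{hn},$$
where $n$ is a fixed odd integer, so large that $\bar\omega<N/4$.

**Step 1: One-dimensional modes.** Lemmas 1 and 3 also hold for $d=1$, with $\ell\in\{0,1\}$ the parity and $q_\alpha=1$ (see the Appendix). By Lemma 2(b), $1-q_M(\mu)\to h$ when $\mu=\bar\mu+O(1)$. By (7), the frequencies of parity $\ell$ near $\bar\mu$ can be labelled so that, for each fixed $k\in\mathbb Z$,
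$$\mu_k^\ell=\mu_0^\ell+k\pi/h+o(1),\qquad\mu_0^\ell=\bar\mu+O(1).$$
Normalize the eigenfunctions by $(B_N\varphi_k^\ell)(1)=-\mu_k^\ell$. Then $\|\varphi_k^\ell\|^2_{(-1,1)}\to h$ by (8). We claim that, with $y=1-|x|$,

$$\varphi_k^\ell(x)=(\operatorname{sgn}x)^\ell\sin(\mu_k^\ell y)\,\mathbf 1_{\{y<h\}}+o(1)\qquad\text{in }L^2(-1,1).\tag{23}$$

Drop the indices. Let $v=\zeta(x)\cos(\mu(1-x))$, where $\zeta\in C^\infty[-1,1]$ is supported in $(1-h,1]$. On this support $\mu\sqrt{1-x^2}\le(1-c)N$. By nonstationary phase, the Fourier coefficients of $\theta\mapsto v(\cos\theta)$ of order $j\ge N$ are $O(j^{-m})$ for every $m$. So $v$ is within $O(N^{-m})$ of $\mathbb P_N$ in $C^1$, for every $m$, and (3) gives
$$\mu\zeta(1)=\int\varphi\,(v''+\mu^2v)+o(1)=2\mu\int\varphi\,\zeta'\sin(\mu(1-x))+O(1).$$
Letting $\zeta'$ approach $\mathbf 1_{(1-h,1)}$ in $L^2$, we find that the scalar product on $(0,1)$ of the two functions in (23) tends to $h/2$. Their squared norms on $(0,1)$ also tend to $h/2$. This proves (23).

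For the third variable we use resolved modes. Take $\omega_0\in\frac\pi2\mathbb Z$ with $\omega_0=\bar\omega+O(1)$, and let $\omega_m=\omega_0+m\pi/2$. By Lemma 3, there is a discrete eigenfunction $\varphi_m$ exponentially close to $\sin(\omega_m(1-x))$, and the same holds for its frequency and its flux.

**Step 2: A solution whose flux concentrates on a finite set.** For an integer $R\ge1$, let $D(\xi)=R^{-1/2}\sum_{k=1}^Re^{i\pi k\xi}$ and
$$F(y)=D(\xi_1)D(\xi_2),\qquad\xi_1=\frac{y_1}h-\frac{n(y_3-\gamma)}2,\quad\xi_2=\frac{y_2-b}h-\frac{n(y_3-\gamma)}2.$$
Thus
$$F=\sum_{k,l=1}^Ra_{kl}\,e^{i\pi(ky_1/h+ly_2/h+my_3/2)},\qquad m=-n(k+l),\quad|a_{kl}|=1/R.$$
On each plane $y_i=\text{const}$, $(\xi_1,\xi_2)$ are affine coordinates. On bounded parts of these planes, $|F|^2$ therefore has bounded mass, which concentrates as $R\to\infty$ at the points where $\xi_1,\xi_2\in2\mathbb Z$.

Define $\phi^N(t)=e^{it\sqrt{A_N}}\Phi$, where
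$$\Phi=\sum_{k,l}a_{kl}\Big(e^{-i\mu_0^1b}\varphi_k^0(x_1)\varphi_l^1(x_2)+e^{-i\mu_0^0b}\varphi_k^1(x_1)\varphi_l^0(x_2)\Big)\varphi_m(x_3).$$
We let $N\to\infty$ with $R$ fixed. By orthogonality, $\liminf N^{-2}E(\phi^N)\ge c>0$, with $c$ independent of $R$. The squared frequency of each term is
$$(\mu_0^0)^2+(\mu_0^1)^2+\omega_0^2+\Big(\frac{2\pi\bar\mu}h(k+l)+\pi\bar\omega m\Big)+o(N),$$
and the bracket vanishes. So all the frequencies agree up to $o(1)$. For $t\in[0,T]$, the flux $B_N\phi^N(t)$ is then a unimodular multiple of $B_N\Phi$, up to $o(N)$ in $L^2(\partial\Omega)$.

Consider the face $x_1=\epsilon_1$, and write $x_2=\epsilon_2(1-y_2)$ and $x_3=1-y_3$, with $\epsilon_1,\epsilon_2\in\{\pm1\}$ and $0<y_2<1$. By (23), up to $o(N)$ in $L^2$, the flux $B_N\Phi$ vanishes for $y_2>h$. For $y_2<h$ it equals
$$\frac{\bar\mu}4\sum_{s_2,s_3=\pm1}s_2s_3\,e^{is_3\omega_0y_3}F(0,s_2y_2,s_3y_3)\Big(\epsilon_2e^{i\mu_0^1(s_2y_2-b)}+\epsilon_1e^{i\mu_0^0(s_2y_2-b)}\Big).$$
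Here $F$ concentrates at $s_2y_2=b$ and $s_3y_3\in\gamma+4\mathbb Z/n$. If $\epsilon_1=-\epsilon_2$, the last factor is bounded by $C|s_2y_2-b|$, because $\mu_0^0-\mu_0^1=O(1)$. So only the points with $\epsilon_1=\epsilon_2$ survive as $R\to\infty$.

On the face $x_2=\epsilon_2$, with $x_1=\epsilon_1(1-y_1)$, the same computation gives the factors
$$F(s_1y_1,0,s_3y_3)\Big(\epsilon_2e^{i(\mu_0^0s_1y_1-\mu_0^1b)}+\epsilon_1e^{i(\mu_0^1s_1y_1-\mu_0^0b)}\Big).$$
Now $F$ concentrates at $s_1y_1=-b$ and $s_3y_3\in\gamma'+4\mathbb Z/n$, where $\gamma'=\gamma-2b/(hn)$. For $\epsilon_1=-\epsilon_2$ the last factor is bounded by $C|s_1y_1+b|$.

On the faces $x_3=1$ and $x_3=-1$, the flux is bounded in the same way by $CN\sum|F(\pm y_1,\pm y_2,y_3)|\mathbf 1_{\{y_1,y_2<h\}}$, with $y_3=0$ and $y_3=2$ respectively.

Let $Z$ be the finite set of surviving points. By the irrationality assumptions, they are interior to the faces. With $t_0=\operatorname{dist}(n\gamma/2,2\mathbb Z)\ne1/2$, they satisfy:

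- on $x_1=\epsilon_1$: $\;x_2=\epsilon_1(1-b)$ and $1-x_3\in\pm\gamma+\mathbb Q$;
- on $x_2=\epsilon_2$: $\;x_1=\epsilon_2(1-b)$ and $1-x_3\in\pm\gamma'+\mathbb Q$;
- on $x_3=1$: $\;1-|x_1|=ht_0$;
- on $x_3=-1$: $\;1-|x_1|=h(1-t_0)$, because $n$ is odd.

If $\Gamma$ is the complement of any closed neighbourhood of $Z$, we have shown that
$$\lim_{R\to\infty}\limsup_{N\to\infty}\frac{\|B_N\phi^N\|^2_{(0,T)\times\Gamma}}{E(\phi^N)}=0.$$

**Step 3: The geometric control condition.** A billiard trajectory has the form $1-x_i(t)=\operatorname{dist}(X_i(t),4\mathbb Z)$, where $X(t)$ is a straight line. It is reflected when a nonconstant $X_i$ crosses $2\mathbb Z$. Suppose that all reflections of some complete trajectory lie in $Z$.

If $X_1$ and $X_2$ are both constant, the last two items of the list are incompatible. If exactly one of them is constant, the first or the second item fails on one of two opposite faces. So neither is constant.

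At the crossings $X_1\in2\mathbb Z$, the values of $X_3$ form an arithmetic progression contained in $\pm\gamma+\mathbb Q$. Two of any three consecutive terms are congruent modulo $\mathbb Q$, so the slope $dX_3/dX_1$ is rational. At a crossing $X_2\in2\mathbb Z$ we have $X_1\in\pm b+\mathbb Q$ and $X_3\in\pm\gamma'+\mathbb Q$. Comparing one crossing of each kind gives a rational relation between $1,b,\gamma,b/h$ in which the coefficient of $b/h$ is nonzero. This is a contradiction.

Hence every complete trajectory has a reflection outside $Z$. Reflections are transversal crossings, so they persist under small perturbations of the line. The set of initial conditions $(\mathbb R/4\mathbb Z)^3\times S^2$ is compact. There are therefore $\delta,T_0>0$ such that every trajectory of length $T_0$ has a reflection at distance greater than $\delta$ from $Z$. We decrease $\delta$ so that the discs of radius $\delta$ centred on $Z$ stay inside the faces, and take $\Gamma=\{x\in\partial\Omega:\operatorname{dist}(x,Z)>\delta\}$. ∎

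## 4 Appendix

We prove Lemmas 1–3. The proofs of Lemmas 1 and 3 also apply when $d=1$. In that case $S=\{\pm1\}$, $\ell\in\{0,1\}$, $\alpha=\ell-\frac12$ and $\theta_\alpha(x)=x-\ell\pi/2$. A Bessel characterization of the one-dimensional eigenvalues is due to [4]. The basis used below is that of [15].

The Wronskian and the recurrence for Hankel functions give

$$q_a=\frac2{\pi xm_a^2},\qquad z_a:=\frac{H^{(1)}_{a+1}}{H^{(1)}_a}=\frac ax+p_a-iq_a=|z_a|e^{-i\beta_a},\qquad p_a:=-\frac{m_a'}{m_a}.\tag{24}$$

In particular $m_am_{a+1}\sin\beta_a=2/(\pi x)$.

**Proof of Lemma 1.** Take $Y$ real with $\|Y\|_S=1$, and let $n=\lfloor(N-\ell)/2\rfloor$, so that $M=\alpha+2n+2$. With Jacobi polynomials, set
$$Z_k=|x|^\ell P_k^{(0,\alpha)}(2|x|^2-1)\,Y(x/|x|),\qquad W_k=Z_k-Z_{k-1}.$$
The sector of $\mathbb P_N$ is spanned by $Z_0,\dots,Z_n$, and that of $V_N$ by $W_1,\dots,W_n$. Sectors of orthogonal harmonics are orthogonal for all the forms in (3), so $A_N$ and $B_N$ act sector by sector.

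The $Z_k$ are orthogonal in $L^2(\Omega)$, and $\Delta Z_k\in\operatorname{span}(Z_0,\dots,Z_{k-1})$. Also
$$\|Z_k\|_\Omega^2=\frac1{2(\alpha+2k+1)},\qquad Z_k|_S=Y,\qquad\partial_\nu Z_k=\big(\ell+2k(k+\alpha+1)\big)Y.$$
Green's formula gives $(\nabla W_k,\nabla Z_j)=0$ for $j<k$, and $(\nabla W_k,\nabla Z_k)=2(\alpha+2k)$. Hence $(\nabla W_k,\nabla W_j)=2(\alpha+2k)\delta_{jk}$.

Given $\mu>0$ and a real $\varphi$ in the sector of $V_N$, define $\mathcal C_\alpha,\mathcal C_{\alpha+1},\dots,\mathcal C_M$ by
$$\varphi=\sum_{k=1}^n(-1)^k\mathcal C_{\alpha+2k}W_k,\qquad\mathcal C_\alpha=\mathcal C_M=0,\qquad\mathcal C_{\alpha+2k+1}=(-1)^k\mu\,(\varphi,Z_k).$$
Consider the Bessel recurrence

$$\mathcal C_{a-1}+\mathcal C_{a+1}=\frac{2a}\mu\,\mathcal C_a,\qquad\alpha<a<M.\tag{25}$$

For $a-\alpha$ odd it holds automatically, by the formula for $\|Z_k\|_\Omega$. For $a=\alpha+2k$ it is the equation $(\nabla\varphi,\nabla W_k)=\mu^2(\varphi,W_k)$. The solutions of (25) with $\mathcal C_\alpha=0$ are the multiples of $\mathcal C_a=m_a(\mu)\sin(\theta_\alpha(\mu)-\theta_a(\mu))$. The condition $\mathcal C_M=0$ is therefore (7), and the frequencies are simple.

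Taking $v=Z_0$ in (3) gives

$$B_N\varphi=-\mu^2(\varphi,Z_0)\,Y=-\mu\,\mathcal C_{\alpha+1}Y,\tag{26}$$

and so $\|B_N\varphi\|_S\le\mu^2\|\varphi\|_\Omega$.

Extend the sequence by $\mathcal C_{\alpha-1}=-\mathcal C_{\alpha+1}$ and $\mathcal C_{M+1}=-\mathcal C_{M-1}$, so that (25) also holds at $a=\alpha$ and $a=M$. Let $D_a=\mathcal C_a^2-\mathcal C_{a-1}\mathcal C_{a+1}$. The recurrence yields $D_{a-1}-D_{a+1}=4a\,\mathcal C_a^2/\mu^2$. Summing over odd $a-\alpha$ and using Parseval's identity for the $Z_k$, we get
$$2\|\varphi\|_\Omega^2=D_\alpha-D_M=\mathcal C_{\alpha+1}^2-\mathcal C_{M-1}^2.$$
For the solution above, $\mathcal C_{\alpha+1}=2/(\pi\mu m_\alpha)$ and, by (7), $|\mathcal C_{M-1}|=2/(\pi\mu m_M)$. With (24) and (26), this proves (8).

Finally, $\mathcal C_{\alpha+2k}$ is, up to sign, a partial sum of the coefficients of $\varphi$ in the basis $(Z_j)$. The Cauchy–Schwarz inequality gives $|\mathcal C_{\alpha+2k}|\le CN\|\varphi\|_\Omega$. Hence $\|\nabla\varphi\|_\Omega^2\le CN^4\|\varphi\|_\Omega^2$, that is, $\mu\le CN^2$. ∎

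**Proof of Lemma 2.** We use the following classical facts [20, Chapters VII, VIII and §§13.73–13.75]:
$$m_a(x)^2=\frac8{\pi^2}\int_0^\infty\!\!\int_0^\infty e^{-2x\sinh t\cosh u}\cosh(2at)\,du\,dt\qquad\text{(Nicholson's formula)},$$
$$m_a(x)^2\le\frac2{\pi\sqrt{x^2-a^2}}\quad(x>a\ge0),$$
$$m_0(x)^2=\frac{2+O(x^{-2})}{\pi x},\qquad m_x(x)\asymp x^{-1/3}\quad(x\ge2).$$

By Nicholson's formula, $m_a(x)$ increases strictly in $a\ge0$, decreases strictly in $x$, and is log-convex in each variable. Therefore:

- $q_a$ is positive and strictly decreasing in $a$;
- $p_a$ is positive and nonincreasing in $x$;
- $|z_a|\ge1$, and $|z_a|$ is nondecreasing in $a$.

Moreover $0<\beta_a<\pi/2$, by (24) and continuity from $x=0$. The other three facts give $q_x(x)\asymp x^{-1/3}$ and assertion (a).

**Step 1: Assertion (b).** The real part of the Riccati equation for the logarithmic derivative of $H_a^{(1)}$ gives
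$$p_a^2-\frac{p_a}x=p_a'+q_a^2+\frac{a^2}{x^2}-1\le q_a^2+\frac{a^2}{x^2}-1.$$
For $a\ge x$ we have $\beta_a\le\tan\beta_a\le q_a\le Cx^{-1/3}$, which is (b) in this range. The inequality above then shows that $p_x(x)\le Cx^{-1/3}$, and that $p_a\le Cx^{-1/6}$ for $x\le a\le x+2x^{2/3}$.

For $a\le x$, (24) and the monotonicity of $|z_a|$ give

$$p_a^2+\Big(q_a^2-1+\frac{a^2}{x^2}\Big)\le|z_a|^2-1\le|z_x|^2-1\le Cx^{-1/3}.\tag{27}$$

Both terms on the left are nonnegative. Hence $p_a\le Cx^{-1/6}$ and $z_a=e^{-i\arccos(a/x)}+O(x^{-1/6})$, as required.

Now let $a\le x/4$ and $k=\lfloor x/4\rfloor$. Monotonicity and (a) give
$$xp_a(x)\le\int_{x/2}^x2p_a=\log\frac{2q_a(x)}{q_a(x/2)}\le C,\qquad|z_a|^{2k}\le\frac{q_a}{q_{a+k}}\le C.$$
So $p_a$ and $|z_a|^2-1$ are $O(1/x)$. The first inequality in (27) improves the error to $O(1/x)$.

**Step 2: Assertions (c) and (d).** Since $q_{a+1}=|z_a|^{-2}q_a$ and $|z_a|\ge a/x$, we have $\beta_a\le q_a\le Ce^{-cx^{1/3}}$ for $a\ge x+\frac12x^{2/3}$. This settles (c) and (d) when $a\ge x+x^{2/3}$.

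In the region $a\le x+2x^{2/3}$, Step 1 gives
$$|\partial_x\log q_a|=|2p_a-1/x|\le Cx^{-1/6},\qquad0\le\log(q_a/q_{a+1})=2\log|z_a|\le Cx^{-1/6}.$$
Let $a\le x+x^{2/3}$, $z=z_a(x)$ and $z'=z_{a'}(x')$. Then
$$q_{a'}(x')=q_a(x)\big(1+O(Kx^{-1/6})\big),\qquad\operatorname{Re}(z'-z)=O(x^{-1/6}).$$
It follows that
$$|\sin(\beta_{a'}(x')-\beta_a(x))|\le|\operatorname{Im}(z'\bar z)|\le CKx^{-1/6}q_a(x),$$
which proves (c). If moreover $a/x\to1$, then $q_a\to0$ and $\tan\beta_a=q_a/(a/x+p_a)\sim q_a$. This proves (d). ∎

**Proof of Lemma 3.** Write $\mu=\mu_j\le N/3$ and $\varphi=\varphi_j$. The $W_k$, $k\ge1$, form an orthogonal basis of the sector in $H^1_0$. Expand $\varphi$ in this basis as in the proof of Lemma 1, now with $n=\infty$. The numbers $\mathcal C_a$ satisfy (25) for all $a>\alpha$, and
$$\sum_a2a\,\mathcal C_a^2=\|\nabla\varphi\|_\Omega^2+\mu^2\|\varphi\|_\Omega^2=2\mu^2.$$
In particular they are bounded by $2\mu$. For $a\ge2\mu$, (25) gives
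$$\sup_{a'\ge a}|\mathcal C_{a'}|\le\tfrac12\sup_{a'\ge a-1}|\mathcal C_{a'}|.$$
Thus $|\mathcal C_a|\le CN2^{-(a-2N/3)}$ for $a\ge N$.

The $H^1_0$-projection $\tilde\varphi$ of $\varphi$ onto $V_N$ is the truncation of the expansion, so $\|\varphi-\tilde\varphi\|_{H^1}\le Ce^{-cN}$. It also satisfies
$$\|(A_N-\mu^2)\tilde\varphi\|_\Omega\le\mu^2\|\varphi-\tilde\varphi\|_\Omega.$$
The discrete frequencies of the sector are simple and, by (11), uniformly separated. Hence $(\mu,\tilde\varphi)$ is exponentially close to a normalized discrete eigenpair. This holds first in $L^2$, and then in $H^1$ because $\|A_N\|\le CN^4$.

The same applies to $\mu_1,\dots,\mu_{j-1}$, and it produces $j$ distinct discrete frequencies not exceeding $\mu_j+Ce^{-cN}$. Since $\mu_j^N\ge\mu_j$ by the min-max principle, the eigenpair found above is the $j$-th one. Finally, Green's formula gives $\partial_\nu\varphi=-\mu^2(\varphi,Z_0)Y$. Comparison with (26) yields the estimate for the flux. ∎
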